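\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xt}{x_{\rm true}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Automatic Regularization of Massive Linear Inverse Problems in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the data of an inverse problem arrive as a stream that is too large to store, the amount of regularization has to be chosen without revisiting the data. Sampled limited memory methods update the regularization parameter as they run, but the analysis of such updates has been left open. We first show that the sampled cross validation, predictive risk and discrepancy rules make the limited memory Tikhonov iteration inconsistent at every fixed memory level. We then introduce a row-action method that reads each of $M$ blocks once, stores polylogarithmically many vectors, and is not given the noise level, the smoothness of the solution or the singular vectors. We prove a dimension-free oracle inequality for its reconstruction error, with leading constant arbitrarily close to one. For polynomially ill-posed problems and every nonzero solution, the method is asymptotically as accurate as the optimally tuned Tikhonov solution of the full problem. With complex regularization parameters it matches the best monotone spectral filter, and it attains the exact asymptotic minimax error, including the constant, on all H\"older source sets simultaneously.
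\end{abstract}

\section{Introduction}\label{sec:intro}
Row-action methods make it possible to reconstruct an image from data that can be read only once. For an ill-posed problem, however, the quality of the result depends on how much regularization is applied. The usual ways of deciding this need a singular value decomposition or many products with the full matrix. Chung, Chung, Slagel and Tenorio \cite{CCST} analyze sampled limited memory methods for a fixed Tikhonov parameter, and they leave open the theory for a parameter that is estimated during the iteration. We study the question behind this problem: how much accuracy is lost by having one pass, little memory, and no knowledge of the right regularization? We show that, to leading order, none is lost.

We consider a stream of observations
\begin{equation}\label{eq:model}
b_k=A_k\xt+\varepsilon_k,\qquad k=1,\dots,M,
\end{equation}
where $\xt$ lies in a real separable Hilbert space of finite or infinite dimension. The blocks $A_k$ are independent and identically distributed linear maps into $\mathbb{R}^\ell$, scaled so that $\|A_k\|\le1$. The noise vectors $\varepsilon_k\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$, are independent of each other and of the blocks. Streaming tomography from random directions \cite[Section 4.3]{CCST} has this form.

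We assume that $H=\E A_k^\top A_k$ is injective, with eigenvalues $1\ge s_1\ge s_2\ge\dots>0$, and we write $\xi_j$ for the coefficients of $\xt$ in its eigenbasis. For filter factors $h=(h_j)$, define
\begin{equation}\label{eq:risk}
R_k(h)=\sum_j(1-h_j)^2\xi_j^2+\frac{\sigma^2}{k}\sum_j\frac{h_j^2}{s_j}.
\end{equation}
This is the mean squared error of the filtered singular value expansion for a system with normal matrix $kH$. A function $h$ is identified with the factors $h_j=h(s_j)$. We call $h$ \emph{monotone} if $1\ge h_1\ge h_2\ge\dots\ge0$. Tikhonov regularization, iterated Tikhonov regularization, Landweber iteration and the truncated singular value decomposition all have monotone filters.

We call our method the \emph{sampled limited memory hybrid} method (\texttt{slimHyb}). It has an integer accuracy parameter $p\ge5$, an integer filter order $q\ge1$, and a radius $\tau>0$. For $M\ge3$ put
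\[
L=\lceil\log M\rceil,\qquad J=pL+1,\qquad K=pq^4L,
\]
and define the grids
\[
\mathcal G=\{e^{-j/p}:0\le j\le pL\},\qquad \Gamma=\{e^{-j}:0\le j\le L\}.
\]
Every $p$-th block is a \emph{validation block}, and the others are \emph{main blocks}. Among the first $k$ blocks there are $m=\lfloor k/p\rfloor$ of the first kind and $N=k-m$ of the second. The method has three parts.

\paragraph{Regularized iterates.} For each $\mu\in\mathcal G$ and each of the $q$ angles $\theta=\pi(2j-1-q)/q$, $1\le j\le q$, start from $z_0=0$. When a main block $(A,b)$ arrives, set
\begin{equation}\label{eq:z}
z_{t+1}=z_t-\alpha_te^{-\mathrm i\theta/2}\bigl(A^\top(Az_t-b)+\mu e^{\mathrm i\theta}z_t\bigr),
\qquad \alpha_t=(16q^2+\mu t)^{-1/2}.
\end{equation}
Let $\bar x_k(\mu)$ be the average of $z_t$ over $0\le t<N$ and over the $q$ angles. It is real because the angles are symmetric about zero. For $q=1$, \eqref{eq:z} is a real sampled Tikhonov iteration. For general $q$, the logarithmic derivative of $s^q+\mu^q$ gives
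\begin{equation}\label{eq:phi}
\frac1q\sum_\theta\frac{s}{s+\mu e^{\mathrm i\theta}}=\frac{s^q}{s^q+\mu^q}=:\phi_\mu(s).
\end{equation}
Thus averaging Tikhonov filters around a circle produces an arbitrarily sharp spectral cutoff.

\paragraph{Validation iterates.} For each $\gamma\in\Gamma$, start from $y_\gamma=0$. When a validation block $(A,b)$ arrives, take the unregularized step
\begin{equation}\label{eq:y}
y_\gamma\leftarrow y_\gamma-\gamma A^\top(Ay_\gamma-b).
\end{equation}

\paragraph{Selection.} Call a pair $(\gamma,\mu)\in\Gamma\times\mathcal G$ \emph{admissible} if $\gamma m\mu\ge K$. Let $v_\gamma$ be the point closest to $y_\gamma$ in
\[
\mathcal C_\gamma=\operatorname{conv}\bigl(\{0\}\cup\{\bar x_k(\mu):(\gamma,\mu)\text{ is admissible}\}\bigr).
\]
Put $\delta_\gamma=11\tau\sqrt{J\gamma}$, and let $\hat\gamma$ be the smallest $\gamma\in\Gamma$ such that
\begin{equation}\label{eq:rule}
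\|v_\gamma-v_{\gamma'}\|\le(2+\sqrt p)\,\delta_{\gamma'}\quad\text{for all }\gamma'\in\Gamma\text{ with }\gamma'>\gamma.
\end{equation}
The reconstruction $\hat x_k$ is the projection of $v_{\hat\gamma}$ onto the ball $\|x\|\le\tau$.

\medskip
The reason for this design is that residuals measure prediction error, whereas an inverse problem calls for a small reconstruction error. A validation iterate may be a very poor reconstruction, but its fluctuation in any one direction is only of order $\sqrt\gamma$, whatever the dimension. It therefore locates $\xt$ accurately relative to the few regularized iterates.

Section \ref{sec:prev} reviews earlier work and shows that the existing sampled rules are inconsistent. Section \ref{sec:conv} contains the results for \texttt{slimHyb}. Section \ref{sec:comp} discusses cost and limitations, and Section \ref{sec:con} concludes.

\section{Previous works on sampled regularization}\label{sec:prev}
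The sampled limited memory Tikhonov method \texttt{slimTik} was introduced by Slagel, Chung, Chung, Kozak and Tenorio \cite{Slagel}. Let $r$ be the memory level and $S_k=\sum_{i=k-r}^kA_i^\top A_i$, where blocks with nonpositive index are omitted. Given $x_{k-1}$ and the accumulated parameter $\lambda_{k-1}>0$, the method forms
\begin{equation}\label{eq:slimtik}
x_k(\lambda)=x_{k-1}-(\lambda I+S_k)^{-1}\bigl(A_k^\top(A_kx_{k-1}-b_k)+(\lambda-\lambda_{k-1})x_{k-1}\bigr),
\end{equation}
chooses $\lambda_k>0$, and sets $x_k=x_k(\lambda_k)$. The sampled rules of \cite{Slagel} make this choice from the current block. In their limited memory form they minimize
\begin{equation}\label{eq:crit}
\Phi\Bigl(\|A_kx_k(\lambda)-b_k\|^2,\ \tr\bigl[A_k(\lambda I+S_k)^{-1}A_k^\top\bigr]\Bigr).
\end{equation}
Here $\Phi(u,t)=u+2\sigma^2t$ for the unbiased predictive risk estimator, $\Phi(u,t)=u/(\ell-t)^2$ for generalized cross validation, and $\Phi(u,t)=|u-c|$, with a constant $c$, for the discrepancy principle.

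\begin{proposition}\label{prop:old}
Let $\xt\ne0$ and $\operatorname{rank}A_k\ge2$ almost surely. Fix $r\ge0$ and one of the three criteria. Suppose that $\lambda_k$ minimizes \eqref{eq:crit} over a subset of $(0,\infty)$ that contains $[\lambda_{k-1}/2,2\lambda_{k-1}]$. Then $x_k$ does not converge to $\xt$ in probability.
\end{proposition}

The proof is in Appendix \ref{app:old}. Once $\lambda$ is large, changing it rescales the whole iterate, so these rules fit the scale of the reconstruction to a single noisy block. The effect can be small for large blocks, but it does not disappear as data accumulate.

For well-posed problems, one-pass methods can be asymptotically efficient \cite{PJ,FGKS,ROOT}. For ill-posed problems, stochastic gradient methods attain optimal \emph{rates} when their parameters are chosen from the smoothness of the solution \cite{TY,DB,MNR,JZZ}. Data-driven results include convergence under the discrepancy principle \cite{JJ}, and adaptive rates or selection consistency for the prediction error \cite{Orabona,ZL}. A recent method \cite{WD} computes a discrepancy-type parameter within one run of gradient descent. With all data in memory, optimal rates for random designs are established in \cite{BM}, and adaptive rates up to logarithmic factors in \cite{BMM}.

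Exact constants are known in the sequence model, where the singular vectors are given. Pinsker \cite{Pinsker} found the asymptotic minimax error on ellipsoids. Cavalier and Tsybakov \cite{CT} attained it adaptively for inverse problems, through an oracle inequality over monotone filters. Theorem \ref{thm:all} below reaches the same conclusions in one pass, with limited memory, and without the singular vectors. To our knowledge, no row-action method was previously known to attain the exact minimax constant for a general unknown ill-posed operator, even with known smoothness.

Several ingredients of \texttt{slimHyb} come from earlier work. Iterate averaging and its analysis by summation by parts are from \cite{PJ}, and operator bounds on the covariance of the iterates are used in \cite{DB}. The filter \eqref{eq:phi} is familiar from contour integral eigensolvers \cite{SS}. Spectral cutoffs are built from multi-pass regression solves in \cite{FMMS,JS}. Combining estimators with held-out data is called aggregation \cite{Nem}. Rule \eqref{eq:rule} is Lepskii's principle \cite{Lep}, which was applied to linear functionals in inverse problems in \cite{GP}. Finally, comparing two Kaczmarz sequences to gauge the error is proposed in \cite{Twin}.

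\section{Convergence properties of \texttt{slimHyb}}\label{sec:conv}
We begin with a bound that holds for every operator and at every point of the stream, and then derive two optimality results. The proofs are in Appendix \ref{app:proofs}. Define
\[
T(\mu)=\sum_j\frac{s_j}{(s_j+\mu)^2},
\]
so that $\sigma^2T(\mu)/k$ is the variance term of \eqref{eq:risk} for the Tikhonov filter. It is finite because $\tr H\le\ell$.

\begin{theorem}\label{thm:oracle}
Suppose that $\sigma^2+\|\xt\|^2\le\tau^2$. Let $1\le k\le M$ and $\mu_*\in\mathcal G$. Let
\[
h=\sum_{\mu\in\mathcal G,\ \mu\ge\mu_*}\pi_\mu\phi_\mu,\qquad \pi_\mu\ge0,\quad\sum_\mu\pi_\mu\le1.
\]
Then, for an absolute constant $C$,
\begin{equation}\label{eq:oracle}
\E\|\hat x_k-\xt\|^2\le\Bigl(1+\frac Cp\Bigr)R_k(h)
+Cp^5q^4\left(\frac{1}{\sqrt{k\mu_*}}\,\frac{\sigma^2T(\mu_*)}{k}+\frac{L^2\tau^2}{k\mu_*}\right).
\end{equation}
\end{theorem}

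The method does not use $h$ or $\mu_*$, so the right side may be minimized over both. The product $k\mu_*$ plays the role of the Tikhonov parameter of the full problem. The first remainder is a vanishing fraction of the Tikhonov variance as this parameter grows.

The second remainder is the price of adaptation, and it is optimal up to one logarithm. For $k=M$, no estimator satisfies a bound of the form $C'\bigl(R_k(\phi_\mu)+o(\log k)/(k\mu)\bigr)$, with $q=1$, for all operators, all $\|\xt\|\le1$ and all $\mu\le1$. This is verified at the end of Appendix \ref{app:proofs}.

Since $\tau$ appears only in a remainder, we can take $\tau^2=L$ and dispense with any knowledge of $\sigma$ or $\|\xt\|$. In the next two theorems, $\sigma$ and the distribution of the blocks are fixed, and $M\to\infty$ with $\sqrt M\le k\le M$. The first compares \texttt{slimHyb} with the Tikhonov solution computed from all the data,
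\[
x_{\rm tik}(\mu)=\arg\min_x\ \sum_{i=1}^k\|A_ix-b_i\|^2+k\mu\|x\|^2 .
\]

\begin{theorem}\label{thm:tik}
Suppose that $s_j\asymp j^{-a}$ for some $a>1$. Take $q=1$, $\tau^2=L$, and $p\to\infty$ with $p\le L$. Then for every $\xt\ne0$,
\[
\limsup_{M\to\infty}\ \frac{\E\|\hat x_k-\xt\|^2}{\inf_{\mu>0}\E\|x_{\rm tik}(\mu)-\xt\|^2}\le1 .
\]
\end{theorem}

No source condition is assumed. Tikhonov regularization is itself suboptimal for smooth solutions, and a higher filter order removes this limitation.

\begin{theorem}\label{thm:all}
Suppose that $s_j\sim cj^{-a}$ for some $c>0$ and $a>1$. Take $p=\tau^2=L$ and $q=L^2$. Then the following hold for every $\varrho>0$.
\begin{enumerate}
\item[(i)] Uniformly over $\|\xt\|\le\varrho$,
\[
\E\|\hat x_k-\xt\|^2\le(1+o(1))\inf_{h\ \rm monotone}R_k(h)+O\bigl(L^{16+19a}/k\bigr).
\]
\item[(ii)] For every $\nu>0$, with $\mathcal E=\{H^\nu w:\|w\|\le\varrho\}$,
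\[
\sup_{\xt\in\mathcal E}\E\|\hat x_k-\xt\|^2=(1+o(1))\inf_{\tilde x}\sup_{\xt\in\mathcal E}\E\|\tilde x-\xt\|^2 .
\]
The infimum is over all estimators based on the first $k$ blocks. They may use unlimited memory and may depend on $H$, $\sigma$, $\nu$ and $\varrho$.
\end{enumerate}
\end{theorem}

The method in Theorem \ref{thm:all} depends only on $\lceil\log M\rceil$. One and the same iteration is therefore asymptotically minimax for every noise level, every source condition and every decay exponent $a>1$.

\section{Computational considerations}\label{sec:comp}
The method stores $2qJ+L+1$ vectors for its recursions, and no past blocks. This is $O(p\log M)$ vectors in Theorem \ref{thm:tik}, where $p$ may grow arbitrarily slowly, and $O(\log^4M)$ vectors in Theorem \ref{thm:all}. Each block is accessed once, and only products with it and its transpose are needed. The selection step solves $L+1$ quadratic programs in at most $J$ variables, using inner products of the stored vectors. It does not feed back into the recursions, so it can be run whenever a partial reconstruction is wanted.

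The results have three limitations. The constants and logarithmic factors have not been optimized, and we make no claim about performance at practical problem sizes. The model \eqref{eq:model} requires fresh noise in every block, so it does not cover repeated passes. Finally, \eqref{eq:oracle} is uninformative when the best Tikhonov parameter is not large compared with the squared norm of one block, as happens for short streams with very little noise.

\section{Conclusions}\label{sec:con}
Regularization can be chosen during a single pass with no loss in leading-order accuracy. The existing sampled rules do not achieve this, because they tune the whole reconstruction on one block. A small family of sampled Tikhonov iterates, combined by means of independent unregularized iterates, does. For polynomially ill-posed problems the resulting method matches the optimally tuned Tikhonov solution, and with complex parameters it is asymptotically minimax among all estimators.

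\appendix
\section{Sampled parameter rules for \texttt{slimTik}}\label{app:old}
\begin{proof}[Proof of Proposition \ref{prop:old}]
Suppose that $x_k\to\xt$ in probability. By \eqref{eq:slimtik}, the distance from $A_k^\top(A_kx_{k-1}-b_k)$ to the line spanned by $x_{k-1}$ is at most
\[
(\lambda_k+r+1)\|x_k-x_{k-1}\|.
\]
This distance converges in distribution to the distance from $A_1^\top\varepsilon_1$ to the line spanned by $\xt$. The latter is almost surely positive by the rank assumption. Hence $\lambda_k\to\infty$ in probability.

Now write \eqref{eq:slimtik} as
\[
x_k(\lambda)=(\lambda I+S_k)^{-1}\bigl((\lambda_{k-1}I+S_k-A_k^\top A_k)x_{k-1}+A_k^\top b_k\bigr).
\]
It follows that $x_k(\lambda_{k-1}/u)\to u\xt$ in probability, uniformly over $u\in[1/2,2]$. The trace in \eqref{eq:crit} is at most $\ell/\lambda$, so it tends to zero at these parameters and at $\lambda_k$. The pairs $(A_k,\varepsilon_k)$ are identically distributed, so the minimality of $\lambda_k$ implies
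\[
\Phi(\|\varepsilon_1\|^2,0)\le\min_{1/2\le u\le2}\Phi\bigl(\|(u-1)A_1\xt-\varepsilon_1\|^2,0\bigr)\quad\text{almost surely.}
\]
With positive probability $\ip{A_1\xt}{\varepsilon_1}\ne0$, and then the squared norm on the right has nonzero derivative at $u=1$. Almost surely, $\Phi(\cdot,0)$ is strictly monotone near $\|\varepsilon_1\|^2$. This contradicts the last inequality.
\end{proof}

\section{Proofs for Section \ref{sec:conv}}\label{app:proofs}
We write $x=\xt$, $G_t=A_t^\top A_t$ and $\|u\|_H^2=\ip{u}{Hu}$. Since $0\preceq G_t\preceq I$,
\begin{equation}\label{eq:G}
\|H-G_t\|\le1,\qquad \E(H-G_t)^2=\E G_t^2-H^2\preceq H .
\end{equation}
We also use $0\le\phi_\mu(s)\le\min(1,s/\mu)$. Through the end of the proof of Theorem \ref{thm:oracle}, $C$ denotes absolute constants and $\sigma^2+\|x\|^2\le\tau^2$.

For the first lemma, number the main blocks $t=0,\dots,N-1$. Put $g_t=A_t^\top\varepsilon_t$ and $\bar g=N^{-1}\sum_tg_t$, and define the ideal reconstruction
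\[
w(\mu)=\phi_\mu(H)x+\psi_\mu(H)\bar g,\qquad\psi_\mu(s)=\phi_\mu(s)/s .
\]
The covariance of $\bar g$ is $\sigma^2H/N$. Hence, for $h$ as in Theorem \ref{thm:oracle},
\begin{equation}\label{eq:ideal}
\E\Bigl\|\sum_\mu\pi_\mu w(\mu)-x\Bigr\|^2=R_N(h).
\end{equation}

\begin{lemma}\label{lem:main}
Let $\mu\in\mathcal G$ and suppose that $\lambda:=N\mu\ge16q^2$. Then:
\begin{enumerate}
\item[(i)] $\displaystyle\E\|\bar x_k(\mu)-w(\mu)\|^2\le Cq^4\Bigl(\frac{\|x\|^2}{\lambda}+\frac{\sigma^2T(\mu)}{N\sqrt\lambda}\Bigr)$;
\item[(ii)] $\E\ip{u}{\bar x_k(\mu)-\phi_\mu(H)x}^2\le Cq^4\tau^2\|u\|^2/\lambda$ for every fixed $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an angle $\theta$, and put $\zeta=\mu e^{\mathrm i\theta}$, $\omega=e^{-\mathrm i\theta/2}$ and $Q=(H+\zeta I)^{-1}$. For $s\in[0,1]$,
\[
s+\mu\ge|s+\zeta|\ge\operatorname{Re}\bigl(\omega(s+\zeta)\bigr)=(s+\mu)\cos(\theta/2)\ge(s+\mu)/q,
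\]
because $\cos(\theta/2)\ge\sin(\pi/2q)\ge1/q$. Let $F_t=I-\alpha_t\omega(H+\zeta I)$, which is a normal operator. Since $\alpha_t\le1/(4q)$, we obtain
\begin{equation}\label{eq:F}
F_tF_t^*\preceq I-\frac{\alpha_t}{q}(H+\mu I),\qquad\|Q\|\le\frac q\mu,\qquad QHQ^*\preceq q^2H(H+\mu I)^{-2}.
\end{equation}

Set $d_t=z_t-QHx$ and $g_t'=(H-G_t)(z_t-x)$. Then \eqref{eq:z} becomes
\begin{equation}\label{eq:d}
d_{t+1}=F_td_t+\alpha_t\omega(g_t+g_t').
\end{equation}
Both $g_t$ and $g_t'$ have mean zero given the past, and they are uncorrelated with each other. Solving \eqref{eq:d} for $(H+\zeta I)d_t$ and summing by parts gives
\[
\frac1N\sum_{t<N}z_t=Q(Hx+\bar g)+E_1-E_2,
\]
where
\[
E_1=\frac1NQ\sum_{t<N}g_t',\qquad E_2=\frac1{N\omega}Q\sum_{t=0}^Nc_td_t.
\]
The coefficients are $c_0=-1/\alpha_0$, $c_N=1/\alpha_{N-1}$, and $c_t=1/\alpha_{t-1}-1/\alpha_t$ otherwise. We have $1/\alpha_{N-1}\le\sqrt{2\lambda}$. Using also $(v-u)/\sqrt v\le2(\sqrt v-\sqrt u)$ for $0<u\le v$, we find
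\begin{equation}\label{eq:c}
\sum_t|c_t|\le2\sqrt{2\lambda},\qquad\sum_t|c_t|\sqrt{\alpha_t}\le3(2\lambda)^{1/4},\qquad\sum_{t<N}\alpha_t\le\frac{2N}{\sqrt\lambda}.
\end{equation}

By \eqref{eq:phi}, $\bar x_k(\mu)-w(\mu)$ is the average of $E_1-E_2$ over $\theta$. For given blocks, $E_1$ and $E_2$ are jointly linear in $x$ and the noise. It therefore suffices to bound them in two cases.

\emph{Case 1: the noise is zero.} Put $U_t=\E\|d_t\|^2$ and $V_t=\E\|d_t\|_H^2$. We have
\[
U_0\le q^2\|x\|^2,\qquad\|QHx-x\|_H^2=\|\zeta Qx\|_H^2\le q^2\mu\|x\|^2/4.
\]
By \eqref{eq:G}, $\E\|g_t'\|^2\le2V_t+q^2\mu\|x\|^2/2$. Then \eqref{eq:F}, \eqref{eq:d} and $\alpha_t\le1/(4q)$ give
\[
U_{t+1}\le\Bigl(1-\frac{\alpha_t\mu}{q}\Bigr)U_t-\frac{\alpha_t}{2q}V_t+\frac{\alpha_tq\mu}{8}\|x\|^2 .
\]
By induction, $U_t\le q^2\|x\|^2$ for all $t$. Dividing by $\alpha_t$, summing by parts and using $q\le\sqrt\lambda/4$, we get
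\[
\frac1{2q}\sum_{t<N}V_t\le\Bigl(\frac{q^2}{\alpha_{N-1}}+\frac{q\lambda}{8}\Bigr)\|x\|^2\le\frac{q\lambda}{2}\|x\|^2 .
\]
Thus $\sum_t\E\|g_t'\|^2\le3q^2\lambda\|x\|^2$. We use orthogonality of the $g_t'$ for $E_1$, and Minkowski's inequality with \eqref{eq:c} for $E_2$. The result is
\begin{equation}\label{eq:case1}
\E\|E_1\|^2\le3q^4\|x\|^2/\lambda,\qquad\E\|E_2\|^2\le8q^4\|x\|^2/\lambda .
\end{equation}

\emph{Case 2: $x=0$.} Now $d_t=z_t$. We claim that $X_t=\E\,d_td_t^*$ satisfies
\begin{equation}\label{eq:X}
X_t\preceq4q\sigma^2\alpha_tH(H+\mu I)^{-1}.
\end{equation}
This is clear for $t=0$. If it holds at time $t$, then $\|X_t\|\le4q\sigma^2\alpha_t$. Since $G_t$ is independent of $d_t$, \eqref{eq:G} gives
\begin{equation}\label{eq:gp}
\E\,g_t'g_t'^*=\E\bigl[(H-G_t)X_t(H-G_t)\bigr]\preceq4q\sigma^2\alpha_tH\preceq\sigma^2H .
\end{equation}
As $F_t$ commutes with $H$, it follows from \eqref{eq:F} that
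\[
X_{t+1}\preceq F_tX_tF_t^*+2\alpha_t^2\sigma^2H
\preceq4q\sigma^2\alpha_tH(H+\mu I)^{-1}\Bigl(I-\frac{\alpha_t}{2q}(H+\mu I)\Bigr).
\]
This proves \eqref{eq:X} at time $t+1$, because
\[
\alpha_{t+1}=\alpha_t(1+\mu\alpha_t^2)^{-1/2}\ge\alpha_t\Bigl(1-\frac{\alpha_t\mu}{2q}\Bigr).
\]

For $E_1$, combine \eqref{eq:gp} with the third bound in \eqref{eq:c}. For $E_2$, apply Minkowski's inequality in each direction, with $X_t\preceq4q\sigma^2\alpha_tH/\mu$ and the second bound in \eqref{eq:c}. For $i=1,2$ this gives
\begin{equation}\label{eq:case2}
\E\,E_iE_i^*\preceq\frac{Cq\sigma^2}{N\sqrt\lambda}QHQ^*\preceq\frac{Cq^3\sigma^2}{N\sqrt\lambda}H(H+\mu I)^{-2}.
\end{equation}

Part (i) follows from \eqref{eq:case1} and the trace of \eqref{eq:case2}. For part (ii), use \eqref{eq:case1} and two further bounds. The right side of \eqref{eq:case2} has operator norm at most $Cq^3\sigma^2/\lambda$, and the covariance of $\psi_\mu(H)\bar g$ has norm at most $\sigma^2/\lambda$.
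\end{proof}

For the validation iterates, define
\[
\beta_\gamma=(I-\gamma H)^mx,\qquad \eta_\gamma=y_\gamma-x+\beta_\gamma .
\]

\begin{lemma}\label{lem:val}
Let $P$ be a fixed orthogonal projection of rank at most $J$, and let $\gamma\in\Gamma$. Then $\|P\eta_\gamma\|^2\le120J\tau^2\gamma$ with probability at least $1-4e^{-3J}$.
\end{lemma}

\begin{proof}
Number the validation blocks $t=1,\dots,m$ and fix a unit vector $u$. Define
\[
u_m=u,\quad u_{t-1}=(I-\gamma G_t)u_t,\qquad f_0=x,\quad f_t=(I-\gamma G_t)f_{t-1}.
\]
Unrolling \eqref{eq:y} gives
\[
\ip{u}{\eta_\gamma}=\gamma\sum_t\ip{A_tu_t}{\varepsilon_t}-\ip{u}{f_m-\beta_\gamma}.
\]

We have $\gamma\|A_tu_t\|^2\le\|u_t\|^2-\|u_{t-1}\|^2$. Given the blocks, the first term is therefore a centered Gaussian with variance at most $\gamma\sigma^2$. For any $\kappa>0$, its absolute value exceeds $\sigma\sqrt{2\gamma\kappa}$ with probability at most $2e^{-\kappa}$.

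The second term is a martingale sum,
\[
\ip{u}{f_m-\beta_\gamma}=\gamma\sum_t\ip{(I-\gamma H)^{m-t}u}{(H-G_t)f_{t-1}}.
\]
Since $\|f_t\|\le\|x\|$, its increments are bounded by $\gamma\|x\|$. By \eqref{eq:G}, its conditional variances sum to at most
\[
\gamma^2\|x\|^2\sum_{i\ge0}\|(I-\gamma H)^iu\|_H^2\le\gamma\|x\|^2 .
\]
Freedman's inequality \cite{Freedman} states that a martingale sum with increments bounded by $b$ and total conditional variance at most $V$ exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2V+2by/3))$. Our sum is always bounded by $2\|x\|$, so only $y\le2\|x\|$ matters. Hence its absolute value exceeds $2\|x\|\sqrt{\gamma\kappa}$ with probability at most $2e^{-\kappa}$.

Together, $|\ip{u}{\eta_\gamma}|\le\tau\sqrt{6\gamma\kappa}$ with probability at least $1-4e^{-\kappa}$. The unit sphere in the range of $P$ has a $1/2$-net with at most $5^J$ points, and $\|P\eta_\gamma\|$ is at most twice the maximum over this net. Take $\kappa=5J$ and use $5e^{-5}\le e^{-3}$.
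\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:oracle}}]
The final projection onto the ball does not increase the error, and it ensures $\|\hat x_k-x\|\le2\tau$. If $m\mu_*<K$, then $k\mu_*\le p(K+1)$, and the last term of \eqref{eq:oracle} exceeds $4\tau^2$. So assume $m\mu_*\ge K$.

Let $\gamma_*$ be the smallest $\gamma\in\Gamma$ for which $(\gamma,\mu_*)$ is admissible. It is not $e^{-L}$, since $e^{-L}m\mu_*\le1$. Therefore
\begin{equation}\label{eq:gstar}
\gamma_*\le\frac{eK}{m\mu_*}\le\frac{2epK}{k\mu_*}.
\end{equation}
Every admissible pair satisfies $N\mu\ge(p-1)K/\gamma\ge16q^2$, so Lemma \ref{lem:main} applies to it.

\emph{The projections.} Put $v=\sum_\mu\pi_\mu\bar x_k(\mu)$, and let $P$ be the orthogonal projection onto the span of all the $\bar x_k(\mu)$. For $\gamma\ge\gamma_*$ we have $v\in\mathcal C_\gamma$, so $\ip{v_\gamma-v}{v_\gamma-y_\gamma}\le0$. Consequently
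\begin{align}
\|v_\gamma-x\|^2&\le\|v-x\|^2-\|v_\gamma-v\|^2+2\ip{v_\gamma-v}{\eta_\gamma-\beta_\gamma}\notag\\
&\le\|v-x\|^2+\|P\eta_\gamma\|^2+4\max_\mu|\ip{\bar x_k(\mu)}{\beta_\gamma}|,\label{eq:proj}
\end{align}
where the maximum is over $\mu$ with $(\gamma,\mu)$ admissible.

\emph{The validation bias.} We show that $\beta_\gamma$ is nearly orthogonal to the admissible reconstructions. Let
\[
D=\sum_je^{-\gamma_*ms_j/2}\xi_j^2,
\]
so that $\|\beta_\gamma\|^2\le D$ for $\gamma\ge\gamma_*$. If $s_j\le\mu_*$, then $h_j\le1/2$. If $s_j>\mu_*$, the exponential is at most $e^{-K/2}\le1/M$. Hence
\begin{equation}\label{eq:D}
D\le4R_k(h)+\tau^2/M .
\end{equation}

For an admissible pair with $\gamma\ge\gamma_*$, we have $\phi_\mu(s)\le\gamma ms/K$. Since $ye^{-y}\le e^{-y/2}$,
\[
0\le\ip{\phi_\mu(H)x}{\beta_\gamma}\le\frac1K\sum_j\gamma ms_je^{-\gamma ms_j}\xi_j^2\le\frac DK .
\]
Let $Z$ be the maximum of $\gamma^{-1/2}|\ip{\bar x_k(\mu)-\phi_\mu(H)x}{\beta_\gamma}|$ over these pairs. There are at most $(L+1)J$ of them, so Lemma \ref{lem:main}(ii) gives
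\[
\E Z^2\le(L+1)J\,\frac{Cq^4\tau^2D}{(p-1)K}\le\frac{CJ\tau^2D}{p}.
\]
The last term of \eqref{eq:proj} is at most
\[
\frac{4D}{K}+4Z\sqrt\gamma\le\frac{4D}{K}+\frac{4Z^2}{J\tau^2}+J\tau^2\gamma.
\]
Define $\rho\ge0$ by $\rho^2=\|v-x\|^2+4D/K+4Z^2/(J\tau^2)$. Then
\begin{equation}\label{eq:rho}
\E\rho^2\le\E\|v-x\|^2+CD/p .
\end{equation}

The projection $P$ is independent of the validation blocks, so Lemma \ref{lem:val} applies conditionally on the main blocks. Outside an event of probability $4(L+1)e^{-3J}\le1/M$, we obtain
\begin{equation}\label{eq:good}
\|v_\gamma-x\|^2\le\rho^2+\delta_\gamma^2\qquad\text{for all }\gamma\ge\gamma_* .
\end{equation}

\emph{The selection.} Assume \eqref{eq:good}. If $\hat\gamma\le\gamma_*$, then \eqref{eq:rule} gives $\|v_{\hat\gamma}-x\|\le\rho+(3+\sqrt p)\delta_{\gamma_*}$. Hence
\[
\|v_{\hat\gamma}-x\|^2\le(1+1/p)\rho^2+Cp^2\delta_{\gamma_*}^2 .
\]
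If $\hat\gamma>\gamma_*$, then $\hat\gamma/e\ge\gamma_*$ violates \eqref{eq:rule} for some $\gamma'\ge\hat\gamma$. By \eqref{eq:good},
\[
(2+\sqrt p)\delta_{\gamma'}<2\rho+2\delta_{\gamma'}.
\]
So $\delta_{\hat\gamma}\le\delta_{\gamma'}\le2\rho/\sqrt p$, and $\|v_{\hat\gamma}-x\|^2\le(1+4/p)\rho^2$. Combining the two cases with \eqref{eq:gstar} yields
\[
\E\|\hat x_k-x\|^2\le\Bigl(1+\frac4p\Bigr)\E\rho^2+\frac{Cp^5q^4L^2\tau^2}{k\mu_*}+\frac{4\tau^2}{M}.
\]

Finally, \eqref{eq:ideal} and convexity give
\[
\E\|v-x\|^2\le\Bigl(1+\frac1p\Bigr)R_N(h)+(1+p)\max_{\mu\ge\mu_*}\E\|\bar x_k(\mu)-w(\mu)\|^2 .
\]
Here $N\ge(1-1/p)k$, so $R_N(h)\le(1+2/p)R_k(h)$. Also, $T$ is decreasing and $1/M\le1/(k\mu_*)$. Now \eqref{eq:oracle} follows from Lemma \ref{lem:main}(i), \eqref{eq:D} and \eqref{eq:rho}.
\end{proof}

From here on, constants may depend on the fixed quantities in each theorem. The condition $\sigma^2+\|x\|^2\le\tau^2=L$ holds for large $M$, and $L\asymp\log k$. Splitting the sum that defines $T$ at $j\asymp\mu^{-1/a}$ shows that
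\begin{equation}\label{eq:T}
T(\mu)\asymp\mu^{-1-1/a},\qquad0<\mu\le1 .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:tik}}]
Write $R_k(\phi_\mu)=B(\mu)+\sigma^2T(\mu)/k$, where $B(\mu)=\|\mu(H+\mu I)^{-1}x\|^2$. The function $B$ is positive and increasing, and it tends to zero as $\mu\to0$. For large $k$, the minimum $R^*$ of $R_k(\phi_\mu)$ over $\mu>0$ is attained at some $\mu_k$, and both $R^*$ and $\mu_k$ tend to zero.

\emph{The numerator.} For $\mu\le1$ we have $B'(\mu)\ge\mu\|x\|_H^2/4$ and $-T'(\mu)\le2T(\mu)/\mu$. Stationarity at $\mu_k$ gives $\mu_k^2\le CT(\mu_k)/k$. By \eqref{eq:T}, $\mu_k\le Ck^{-1/4}$, and
\[
\frac1{k\mu_k}\le C\mu_k^{1/a}\,\frac{T(\mu_k)}{k}\le Ck^{-1/(4a)}R^* .
\]
In particular $k\mu_k\to\infty$, so there is a grid point $\mu_*\in[e^{-1/p}\mu_k,\mu_k]$. It satisfies $R_k(\phi_{\mu_*})\le e^{2/p}R^*$. With $h=\phi_{\mu_*}$, both remainders in \eqref{eq:oracle} are $o(R^*)$. Thus $\E\|\hat x_k-x\|^2\le(1+o(1))R^*$.

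\emph{The denominator.} Put $\hat H=k^{-1}\sum_{i\le k}G_i$, where the sum is over all $k$ blocks, and define
\[
\Delta=(H+\mu I)^{-1}(\hat H-H),\qquad\hat T=\tr\bigl[(H+\mu I)^{-2}\hat H\bigr].
\]
We have $\hat H+\mu I=(H+\mu I)(I+\Delta)$ and
\[
x_{\rm tik}(\mu)-x=(\hat H+\mu I)^{-1}\Bigl(\frac1k\sum_{i\le k}A_i^\top\varepsilon_i-\mu x\Bigr).
\]
Given the blocks, the squared bias and the variance of $x_{\rm tik}(\mu)$ are therefore at least
\[
\frac{B(\mu)}{(1+\|\Delta\|)^2}\qquad\text{and}\qquad\frac{\sigma^2\hat T}{k(1+\|\Delta\|)^2},
\]
respectively. Bounding the operator norm by the Hilbert--Schmidt norm and using \eqref{eq:G} gives $\E\|\Delta\|^2\le T(\mu)/k$. Moreover, $\hat T$ is an average of $k$ independent variables with values in $[0,\ell/\mu^2]$ and mean $T(\mu)$. So
\[
\operatorname{Var}\bigl(\hat T/T(\mu)\bigr)\le\frac{\ell}{k\mu^2T(\mu)} .
\]

Define $\mu_0<\mu_k$ by $\sigma^2T(\mu_0)/k=2R^*$. The last two bounds decrease with $\mu$. At $\mu_0$ they tend to zero, since \eqref{eq:T} implies $k\mu_0\to\infty$ and $\mu_0T(\mu_0)\ge c>0$. Hence, uniformly over $\mu\ge\mu_0$,
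\[
\E\|x_{\rm tik}(\mu)-x\|^2\ge(1-o(1))R_k(\phi_\mu)\ge(1-o(1))R^*.
\]
For $\mu<\mu_0$, the conditional variance $\sigma^2k^{-1}\tr[\hat H(\hat H+\mu I)^{-2}]$ is at least its value at $\mu_0$. The expectation of that value is at least $(2-o(1))R^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:all}}]
(i) Let $h$ be monotone. Comparing with the zero filter, we may assume $R_k(h)\le\varrho^2$. Replace every $h_j<1/L$ by zero. This multiplies $R_k(h)$ by at most $(1-1/L)^{-2}$. Call the new filter $h$ again, and put $R=R_k(h)$. If $h=0$, apply Theorem \ref{thm:oracle} with $\pi=0$ and $\mu_*=1$.

Otherwise, let $n_*$ be the last index with $h_{n_*}>0$, and put
\[
W(n)=\sum_{j\le n}\frac1{s_j}\sim\frac{n^{a+1}}{c(a+1)} .
\]
The variance term of \eqref{eq:risk} shows that $n_*$ is finite and that
\begin{equation}\label{eq:W}
W(n_*)/k\le CL^2R .
\end{equation}
Since $R$ is bounded, $n_*^{a+1}\le CL^2k$. Hence $ks_{n_*}\ge k^\delta$ for some fixed $\delta>0$ and all large $M$.

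For $n\le n_*$, let $\mu_n$ be the grid point in $(e^{-2/L}s_n,e^{-1/L}s_n]$. Define
\[
\pi_n=h_n-h_{n+1},\qquad\tilde h=\sum_{n\le n_*}\pi_n\phi_{\mu_n}.
\]
For $j\le n$ we have $1-\phi_{\mu_n}(s_j)\le e^{-q/L}\le1/M$. So $h_j-1/M\le\tilde h_j\le1$, and the bias term of $\tilde h$ exceeds that of $h$ by at most $3\varrho^2/M$.

For the variance, put $\widetilde W(n)=\sum_j\phi_{\mu_n}(s_j)/s_j$. Expanding the squares gives
\begin{align*}
\sum_jh_j^2/s_j&=\sum_{n,n'}\pi_n\pi_{n'}W(\min(n,n')),\\
\sum_j\tilde h_j^2/s_j&\le\sum_{n,n'}\pi_n\pi_{n'}\widetilde W(\min(n,n')).
\end{align*}
Let $n^+$ be the last index with $s_{n^+}>e^{-3/L}s_n$. Since $s_j\sim cj^{-a}$, we have $n^+/n\to1$ uniformly over $n\ge L$, and $n^+\le CL$ for $n<L$. The indices $j\le n^+$ therefore contribute at most $(1+o(1))W(n)+CL^{a+1}$ to $\widetilde W(n)$.

For $j>n^+$ we have $s_j/\mu_n\le e^{-1/L}$, so $\phi_{\mu_n}(s_j)\le CM^{-1}(s_j/s_n)^2$. These indices contribute at most
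\[
CM^{-1}s_n^{-2}\sum_{j>n}s_j\le CW(n)/M.
\]
We conclude that
\[
R_k(\tilde h)\le(1+o(1))R+CL^{a+1}/k .
\]

Apply Theorem \ref{thm:oracle} to $\tilde h$ with $\mu_*=\mu_{n_*}$, noting that $p^5q^4=L^{13}$. By \eqref{eq:T}, $T(\mu_*)\le CW(n_*)$. So by \eqref{eq:W} the first remainder is at most $CL^{15}k^{-\delta/2}R=o(R)$.

The second remainder is at most $CL^{16}n_*^a/k$. If $n_*\ge L^{19}$, then \eqref{eq:W} bounds it by $CL^{18}R/n_*=o(R)$. Otherwise it is $O(L^{16+19a}/k)$. All these estimates are uniform in $h$ and $x$, which proves (i).

(ii) We use Pinsker's filter and prior \cite{Pinsker}, and check that his lower bound survives the randomness of the blocks. Put $\sigma_j^2=\sigma^2/(ks_j)$ and $h_j=(1-\kappa s_j^{-\nu})_+$, where $\kappa>0$ solves
\[
\sum_j\sigma_j^2s_j^{-\nu}h_j=\kappa\varrho^2 .
\]
Let $n$ be the number of positive $h_j$. Comparing the two sides of this equation gives $\kappa\asymp n^{-a\nu}$ and $n\asymp k^{1/(2a\nu+a+1)}$.

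Since $1-h_j\le\kappa s_j^{-\nu}$, every $x\in\mathcal E$ satisfies
\[
R_k(h)\le\kappa^2\varrho^2+\sum_j\sigma_j^2h_j^2=\sum_j\sigma_j^2h_j=:r_k,
\qquad r_k\asymp k^{-2a\nu/(2a\nu+a+1)}.
\]
The filter $h$ is monotone, and $L^{16+19a}/k=o(r_k)$. By (i), the worst-case error of $\hat x_k$ on $\mathcal E$ is at most $(1+o(1))r_k$.

For the lower bound, fix $0<\epsilon<1$ and put $t_j=\sigma_j^2h_j/(1-h_j)$. Draw $\xi_j\sim\mathcal N(0,(1-\epsilon)t_j)$ independently for $j\le n$, and set the other coefficients to zero. Let $\Lambda$ be this prior covariance, and let $G_i^{(n)}$ be the compression of $G_i$ to the first $n$ eigenvectors. The trace of the inverse is convex, so by Jensen's inequality the Bayes risk satisfies
\[
\E\tr\Bigl(\Lambda^{-1}+\sigma^{-2}\sum_{i\le k}G_i^{(n)}\Bigr)^{-1}
\ge\sum_{j\le n}\Bigl(\frac1{(1-\epsilon)t_j}+\frac1{\sigma_j^2}\Bigr)^{-1}\ge(1-\epsilon)r_k .
\]

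We have $\sum_js_j^{-2\nu}t_j=\varrho^2$ and $\max_js_j^{-2\nu}t_j\le\sigma_n^2/\kappa^2=O(1/n)$. Chernoff's bound for a weighted sum of squared Gaussians gives $\mathbb P(x\notin\mathcal E)\le e^{-c_\epsilon n}$.

Projecting an estimator onto the closed convex set $\mathcal E$ does not increase its error on $\mathcal E$. The average risk of the projected estimator under the prior is at most its worst-case risk on $\mathcal E$ plus
\[
\E\bigl[(\|x\|+\varrho)^2\mathbf 1_{x\notin\mathcal E}\bigr]\le Ce^{-c_\epsilon n/2}=o(r_k).
\]
Thus every estimator has worst-case risk at least $(1-\epsilon-o(1))r_k$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\paragraph{The remainder in Theorem \ref{thm:oracle} is necessary.}
We use the two-point argument of \cite{Lep,BL}. Consider the scalar problem with $\sigma=1$ and $A_i^2=s=k^{-1/2}$. Suppose that, for some positive $\epsilon_k\to0$, an estimator satisfies
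\[
\E_x(\tilde x-x)^2\le C'\Bigl(R_k(\phi_\mu)+\frac{\epsilon_k\log k}{k\mu}\Bigr)
\]
for all $|x|\le1$ and $0<\mu\le1$, with $q=1$. Taking $x=0$ and $\mu=1$ gives $\E_0\tilde x^2=O(k^{-1}\log k)$.

Now let $x^2=(\log k)/(4\sqrt k)$. The likelihood ratio of $x$ against $0$ has second moment $e^{ksx^2}=k^{1/4}$. By the Cauchy--Schwarz inequality, $(\E_x\tilde x)^2=O(k^{-3/4}\log k)=o(x^2)$. So the risk at $x$ is at least $(1-o(1))x^2$. But the assumed bound with $\mu=\epsilon_k^{1/3}s$ is $o(x^2)$, a contradiction.

\end{document}
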